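# A linear duality gap for three-point certificates in the Thomson problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thomson problem for eight, nine and ten charges has been solved with three-point semidefinite certificates that are tight or nearly tight. We show that for all large $N$ every three-point certificate, of any degree and precision, misses the minimal Coulomb energy by at least $cN$. The certificate may assume that the points are separated by any fixed fraction $\theta<1$ of the best packing distance. This covers every cutoff reachable by the separation steps used for nine and ten points. The main construction is a distribution of triangles that satisfies all three-point constraints and avoids the cost of fitting a triangular lattice on a sphere. To show that actual configurations pay this cost we use one recent external result, the sharp Gaussian minorants for the planar triangular lattice from a 2026 preprint. The construction itself does not depend on that result.

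## 1. Introduction

### 1.1. Nearly tight certificates

Xie [21] determines the Coulomb minimizers of nine and ten points on the sphere from three-point certificates whose error is below $10^{-50}$. Her procedure first proves that competitive configurations are separated, then certifies a nearly tight bound on the separated triples, and finally recovers the minimizer from the small error. She expects it to apply when the relaxation is numerically tight, subject to identifiability and nondegeneracy conditions.

For how many $N$ can the error be made small? Computation at a fixed degree cannot answer this, since a higher degree might close the gap. We prove that the error must grow at least linearly in $N$.

### 1.2. Approach: a distribution of triangles in place of a configuration

We bound all certificates at once by constructing one feasible point of the relaxation.

1. *A planar model.* We deform the triangular lattice randomly, at very small cost, so that its correlations up to order three have finite range. The lattice keeps its orientation at long distances, but it takes four points to observe this.
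2. *Transfer to the sphere.* Each spherical triangle receives the weight of the planar triangle with the same side lengths. This preserves nonnegativity and separation.
3. *Recovery of semidefiniteness.* We add a small Gaussian displacement. The Cameron–Martin formula turns the distortion caused by curvature into a rank-one factor times a small error, which the planar covariance absorbs.
4. *Comparison with actual configurations.* A nearly triangular configuration would carry a nearly holomorphic sextic differential. The sphere has none, and this forces an excess energy of order $N$.

### 1.3. Main results

Let $E_N^*$ be the minimum of $E_N(X)=\sum_{i<j}|x_i-x_j|^{-1}$ over $N$ points of the unit sphere $\mathbb S^2$. Put $C_N=\binom N2$ and $\phi(t)=(2-2t)^{-1/2}$. For a triple $(x,y,z)$ write $u=x\cdot y$, $v=x\cdot z$, $t=y\cdot z$. A *kernel* is a function
$$\mathcal K=(N-2)A(u,v,t)+A(u,u,1)+A(v,v,1)+A(t,t,1)+\frac{A(1,1,1)}{N-1},$$
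where $A(u,v,t)$ is the symmetrization of a finite sum $\sum_iF_i(x,y)F_i(x,z)$ with real bounded Borel functions $F_i$. This includes the kernels of [5, 21] in every degree (Section 2).

A triple of distinct points is *$d$-separated* if its mutual distances are at least $d$. A *certificate with cutoff $d$ and value $e$* is a kernel whose slack
$$\sigma=\frac{\phi(u)+\phi(v)+\phi(t)}3-\frac e{C_N}-\mathcal K$$
is nonnegative on all $d$-separated triples. Let $B_N(d)$ be the supremum of the values of such certificates. It is nondecreasing in $d$.

Let $\Lambda$ be the triangular lattice of covolume one, with minimal distance $a=(2/\sqrt3)^{1/2}$ and dual $\Lambda^*$. The best packing distance of $N$ points on $\mathbb S^2$ is $(1+o(1))d_N$, where $d_N=a\sqrt{4\pi/N}$ [13]. Put $G_\alpha(Y)=e^{-\pi\alpha|Y|^2}$ and
$$\Theta(\alpha)=\sum_{\lambda\in\Lambda}G_\alpha(\lambda),\qquad \zeta=\int_0^\infty\Big(\Theta(\alpha)-1-\frac1\alpha\Big)\frac{d\alpha}{\sqrt\alpha},\qquad H_N=\frac{N^2}2+\frac{\zeta}{4\sqrt\pi}N^{3/2}.$$
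Numerically $\zeta/(4\sqrt\pi)\approx-0.55305$.

We quote the following result from the preprint [19, Lemma 6.2 and (6.5)], in the form recorded in [9, Proposition 4.1]. We have not rechecked its computer-assisted proof.

**Theorem A.** *For every $\alpha>0$ there is a real radial Schwartz function $f$ on $\mathbb R^2$ with $f\le G_\alpha$, $\hat f\ge0$ and $\hat f(0)-f(0)=\Theta(\alpha)-1$.*

**Theorem 1.1** (using Theorem A). *There is an absolute constant $c>0$ such that, for every $\theta\in(0,1)$ and all $N\ge N_0(\theta)$,*
$$B_N(\theta d_N)\le E_N^*-cN.$$

This follows from two estimates.

**Theorem 1.2** (independent of Theorem A). *For every $\theta\in(0,1)$ and all large $N$, $B_N(\theta d_N)\le H_N+C_\theta N^{0.997}$.*

**Proposition 1.3** (using Theorem A). *There is $c>0$ such that $E_N^*\ge H_N+cN$ for all large $N$.*

A *separation step* from $d$ to $d'>d$ is a certificate with cutoff $d$ and value $e$, together with a number $\beta\ge0$, such that $e+3\beta>E_N^*$ and $\sigma\ge\beta$ on the $d$-separated triples having a side of length at most $d'$. Every domain reduction in [21, Section 5] is a chain of such steps starting at $d=0$.

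**Corollary 1.4** (using Theorem A). *There are absolute constants $c,N_1>0$ such that, for $N\ge N_1$, every cutoff $d$ obtained from $0$ by separation steps satisfies $B_N(d)\le E_N^*-cN$. Consequently, in any inexact certificate of the form [21, Proposition 6.2] with such a cutoff, $C_N$ times the coefficient norm of the residual is at least $cN$.*

### 1.4. Contributions

- *An obstruction at every degree.* Nearly tight three-point certificates with the cutoffs above exist for only finitely many $N$.
- *A transfer principle.* Sections 3–6 produce a feasible point of the spherical three-point relaxation from planar point processes. Its energy error is smaller than the one that curvature imposes on any actual configuration.

### 1.5. Related work

*Semidefinite bounds.* Three-point bounds originate with Bachoc and Vallentin [1] and, for energy, with Cohn and Woo [5]. They settle $N=8$ [15] and $N=9,10$ [21]. For $N=11$, Xie, Wu and Xie [22] report a numerical three-point gap of about $4\cdot10^{-2}$ and turn to four-point bounds; see also de Laat [8]. We know of no earlier proof that the three-point bound for the Thomson problem has a gap at all degrees for infinitely many $N$.

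*Crystallization and curvature.* The expansion $H_N$ was conjectured by Kuijlaars and Saff [16]; see also [4]. Muratov and Simon [18] announce quantitative Coulomb crystallization on flat tori. Defects forced by curvature are familiar in physics [3]. Our treatment of distant neighbors in Lemma 7.2 follows an idea of Theil [20], and Lemma 7.1 is in the spirit of the rigidity estimates of [11, 17].

*Other ingredients.* Orientational order without positional order is the mark of the hexatic phase of Halperin and Nelson [14]. The localization in Sections 4 and 5 adapts the IMS formula [6].

### 1.6. Organization

Section 2 describes the feasible points of the relaxation. Sections 3 and 4 construct and analyze the planar model. Sections 5 and 6 transfer it to the sphere and prove Theorem 1.2. Section 7 treats actual configurations, and Section 8 completes the proofs.

## 2. Pseudo-distributions and parameters

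A *pseudo-distribution* is a probability measure $\pi$ on $(\mathbb S^2)^3$, invariant under permutations, such that
$$Q_\pi(F):=\int\big[(N-2)F(x,y)F(x,z)+F(x,y)^2\big]\,d\pi\ge0$$
for all real bounded Borel $F$. Its energy is $E(\pi)=C_N\int|x-y|^{-1}d\pi$.

For a set $X$ of $n$ points, let $\pi_X$ be uniform on its ordered triples of distinct points. Expanding $\sum_x(\sum_{y\ne x}F(x,y))^2$ gives
$$\int\big[(n-2)F(x,y)F(x,z)+F(x,y)^2\big]\,d\pi_X\ge0.\tag{1}$$
Thus $\pi_X$ is a pseudo-distribution when $n=N$.

**Lemma 2.1.** *If a pseudo-distribution $\pi$ is carried by $d$-separated triples, then every certificate with cutoff $d$ satisfies $E(\pi)\ge e+C_N\int\sigma\,d\pi\ge e$.*

*Proof.* Expanding and using the symmetry of $\pi$ gives $\int\mathcal K\,d\pi=\sum_iQ_\pi(\widetilde F_i)\ge0$, where $\widetilde F_i(x,y)=F_i(x,y)+F_i(x,x)/(N-1)$. Now integrate the definition of $\sigma$. ∎

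The circle kernels of [21] arise by taking for the $F_i$ the real and imaginary parts of $p(x\cdot y)z_y^k$, where $z_y$ is the projection of $y$ to $x^\perp\cong\mathbb C$ in a Borel frame. Her Legendre kernels arise, up to a factor $N$, by taking spherical harmonics in $y$.

In Sections 3–6 we fix $\theta$, and constants may depend on it. We work on the sphere $S$ of radius $R$ and area $|S|=N+C_0$, where $C_0$ is a constant chosen in Section 5.1 and $N$ is large. We write $\lesssim$ for inequality up to a constant and $\lessapprox$ for inequality up to a power of $\log R$.

A *bump of scale $r$* is a smooth function, supported in a ball of radius $O(r)$, whose derivatives of each order $m\ge0$ are $O(r^{-m})$. Each estimate below uses only finitely many derivatives.

**Table 1.** Parameters of the construction.

| Symbol | Value | Role |
|---|---|---|
| $\delta$ | $1/2000$ | separation of scales |
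| $\ell$ | $R^{0.504}$ | correlation length |
| $L$ | $R^\delta\ell$ | size of a patch |
| $r_0$ | $R^{0.28}=\ell^{5/9}$ | inner radius |
| $\mathcal D$ | $\{2^{-j}\ell:j\ge0\}\cap[R^{1/4},\ell]$ | set of scales |

## 3. A planar model with correlations of finite range

### 3.1. Construction

Fix a radial $\chi\in C_c^\infty(B(0,3))$ with $\chi\ge0$ and $\chi=1$ on $B(0,2)$. Let $\mathcal F$ be a fundamental parallelogram of $\Lambda$, and let $\rho\in\mathcal D$. All random choices below are independent.

For each $s\in\mathcal D$ with $s\le\rho$, take a uniformly translated copy of $s\mathbb Z^2$. At each of its points $o$ choose $t_{s,o}$ uniformly in $(s/\rho)^2\mathcal F$. With $U$ uniform in $\mathcal F$, put
$$u(Y)=\sum_{s,o}(\partial_2,-\partial_1)\Big[\chi\Big(\frac{Y-o}s\Big)\,t_{s,o}\wedge(Y-o)\Big],\qquad\Phi(Y)=Y+U+u(Y).$$
The summand $(s,o)$ is divergence free and equals $t_{s,o}$ on $B(o,2s)$. We have
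$$|\nabla u|\lesssim\rho^{-1},\qquad|\nabla^2u|\lesssim\rho^{-2}\log R,\qquad|\nabla^mu|\lesssim R^{-(m-1)/4}\quad(m\ge2).\tag{2}$$
So $\Phi$ is a diffeomorphism, with Jacobian $J=1+\det\nabla u=1+O(\rho^{-2})$.

Retain each $Y\in\Phi^{-1}(\Lambda)$ independently with probability $p(Y)=\vartheta/J(Y)$. Here $\vartheta=1-C\rho^{-2}$, with $C$ so large that $1-p\asymp\rho^{-2}$. Finally apply the linear map $M=\vartheta^{1/2}Oe^B$. Here $O$ is uniform in $O(2)$, and $B$ is a traceless symmetric matrix with density proportional to $(1+\rho|B|)^{-5}$ on $|B|\le c_\theta$.

Call the resulting set $X_\rho$. It is stationary and isotropic. We choose $c_\theta\le1/20$ so small that its points are at least $\frac{1+\theta}2a$ apart. Note that $\mathbb E|B|^2\lesssim\rho^{-2}$.

Let $g_2=1+h$ and $g_3$ be the correlation functions of distinct pairs and triples of $X_\rho$. In general $g_3$ is a measure. We keep function notation, since the changes of variables applied to it are smooth. Define
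$$\mathcal S_\rho[q](f)=\iint q(Y,Z)f(Y)\overline{f(Z)}\,h(Y-Z)\,dY\,dZ+\int q(Y,Y)|f|^2,$$
$$\mathcal P_\rho[q](f)=\iint q(Y,Z)f(Y)\overline{f(Z)}\,\big(g_3(0,Y,Z)-g_2(Y)g_2(Z)\big)\,dY\,dZ+\int q(Y,Y)|f|^2g_2.$$
We omit $[q]$ when $q=1$. Then $\mathcal S_\rho(f)$ is the variance of $\sum_{Y\in X_\rho}f(Y)$. Likewise $\mathcal P_\rho(f)$ is the variance of the sum over the other points under the Palm law, that is, given a point at $0$.

**Lemma 3.1.** *The process $X_\rho$ has intensity one, and $h(Y)=0$ for $|Y|\ge10\rho$. If $Y_1$ is at least $10\rho$ away from $Y_2$ and $Y_3$, then $g_3(Y_1,Y_2,Y_3)=g_2(Y_2-Y_3)$. Moreover*
$$\mathcal P_\rho(f)\gtrsim\rho^{-2}\int|f|^2g_2,\tag{3}$$
*and if $s\in\mathcal D$, $s\le\rho$, and $f$ is supported in $|Y|\ge10s$, then*
$$\mathcal P_\rho(f)\le(\rho/s)^4\,\mathcal S_\rho(f).\tag{4}$$

*Proof.* Given a unit disc $D$, the map $M$ and the grids, choose $o$ with $M^{-1}D\subset B(o,2s)$. Condition on everything except $t_{s,o}$ and the deletions inside $B(o,3s)$. This determines $X_\rho$ outside $MB(o,3s)$.

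On $B(o,2s)$ the vector $t_{s,o}$ translates $\Phi$ and does not affect $J$. Hence the conditional intensity in $D$ is the density at $0$ of $\Phi$ modulo $\Lambda$. It equals $1$ for $s=\rho$, which proves the first assertions. In general it is at most $(\rho/s)^4$. Applying this bound to
$$\mathbb E\sum_{Y\in X_\rho\cap D}\Big|\sum_{Z\in X_\rho}f(Z-Y)-\int f\Big|^2$$
gives (4). The variance due to the deletions alone gives (3). ∎

### 3.2. Smooth sums and energy

**Lemma 3.2.** *Let $\psi$ and $\psi_Y$ be bumps of scale $s\in[R^\delta,R]$, uniformly in $Y$, and let $k_0(Y)=\chi(Y/R^\delta)/|Y|$. Then*
$$\int h\psi=-(1+O(\rho^{-2}))\psi(0)+O(R^{-10}),\tag{5}$$
$$\int\big(g_3(0,Y,Z)-g_2(Y)\big)\psi_Y(Z)\,dZ=O(g_2(Y)),\tag{6}$$
$$\int hk_0=\zeta+O(R^{2\delta}\rho^{-2}\log R).\tag{7}$$

*Proof.* Poisson summation gives, for smooth compactly supported $f$,
$$\sum_{Y\in\Phi^{-1}\Lambda}p(Y)f(Y)=\vartheta\sum_{k\in\Lambda^*}\int f\,e^{2\pi ik\cdot\Phi}.\tag{8}$$
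Take $f=\psi\circ M$. By (2), each integration by parts in a term with $k\ne0$ gains a factor $R^{-\delta}/|k|$. So the left side equals $\int\psi+O(R^{-10})$ for every realization. Removing the terms of the one or two given points proves (5) and (6).

Seen from one of its points, and up to an orthogonal map, the set before deletion consists of the points $(I+B')\lambda+O(|\lambda|^2\rho^{-2}\log R)$ with $\lambda\in\Lambda$. Here $I+B'=\vartheta^{1/2}e^B(\nabla\Phi)^{-1}$ has determinant $1+O(\rho^{-2})$. Hence $|B'|^2+|\operatorname{tr}B'|\lesssim|B|^2+\rho^{-2}$.

By hexagonal symmetry, $\sum_{\lambda\neq0}\nabla k_0(\lambda)\cdot B'\lambda=\frac12\operatorname{tr}B'\sum_{\lambda\ne0}\lambda\cdot\nabla k_0(\lambda)$. Taylor's formula therefore gives
$$\int g_2k_0=\sum_{\lambda\ne0}k_0(\lambda)+O(R^{2\delta}\rho^{-2}\log R).$$
We used that $B$ has the same law under the Palm measure, because the intensity given $M$ is one.

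It remains to see that $\sum_{\lambda\ne0}k_0(\lambda)-\int k_0=\zeta+O(R^{-10})$. Apply Poisson summation to the smooth function $\int_\epsilon^\infty G_\alpha\,\alpha^{-1/2}d\alpha-k_0$. For small $\epsilon$ its derivatives of order $m\ge2$ have $L^1$ norm $O(R^{\delta(1-m)})$. Let $\epsilon\to0$. ∎

### 3.3. The structure factor

Put
$$\omega_\rho(\xi)=\rho^{-2}+\sum_{\substack{k\in\Lambda^*\setminus0\\|\xi|/2\le|k|\le2|\xi|}}\frac\rho{|k|^2}\Big(1+\rho\Big|\frac{|\xi|}{|k|}-1\Big|\Big)^{-4}.$$
The terms in which $|\xi|/|k|$ is bounded away from $1$ sum to $O(\rho^{-3})$. It follows that
$$\omega_\rho\lesssim\rho,\qquad\omega_\rho\le(\rho/s)\,\omega_s\ \ (s\le\rho),\qquad\omega_\rho(\xi+\eta)\lesssim(1+\rho|\eta|)^4\omega_\rho(\xi).\tag{9}$$
For the last bound, compare term by term when $|\eta|$ is below a small constant, and use $\rho^{-2}\le\omega_\rho\lesssim\rho$ otherwise.

**Lemma 3.3.** $\int\omega_\rho|\hat f|^2\lesssim\mathcal S_\rho(f)\lessapprox\int\omega_\rho|\hat f|^2$.

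*Proof.* The terms of (8) are uncorrelated because $U$ is uniform. Thus $\mathcal S_\rho(f)=\int W|\hat f|^2$, where
$$W(\xi)=W_0+\vartheta\sum_{k\ne0}\mathbb E\,\mu_k(M^T\xi).$$
The constant $W_0\asymp\rho^{-2}$ comes from the deletions, and $\mu_k$ is the spectral probability density of the stationary field $e^{2\pi ik\cdot\Phi}$. The covariance of this field is supported in $|Y|\le10\rho$. Differentiating $e^{2\pi ik\cdot u}$ once and twice and using (2), we get
$$\int\Big(\frac{\rho|\eta-k|}{|k|}\Big)^2\mu_k(\eta)\,d\eta\lesssim1,\qquad\int\Big(\frac{\rho|\eta-k|}{|k|}\Big)^4\mu_k(\eta)\,d\eta\lessapprox1.\tag{10}$$

The law of $M^T\xi$ is rotation invariant. The map $B\mapsto(\log|e^Be_1|,B_{12})$ is $C^1$-close to $B\mapsto(B_{11},B_{12})$. Therefore, with $\tau=\log(|\eta|/|\xi|)$, the density of $M^T\xi$ at $\eta$ is $\lesssim\rho|\xi|^{-2}(1+\rho|\tau|)^{-4}$. The reverse bound holds for $|\tau|\le c_\theta/2$, and the density vanishes for $e^{|\tau|}>1.1$.

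Suppose $|\xi|/2\le|k|\le2|\xi|$. The fourth moment in (10) bounds $\mathbb E\mu_k(M^T\xi)$ by the $k$th term of $\omega_\rho$, up to logarithms. The second moment places half of $\mu_k$ within $O(|k|/\rho)$ of $k$. This gives the matching lower bound when $|\log(|k|/|\xi|)|\le c_\theta/4$, and the remaining terms of $\omega_\rho$ are dominated by $W_0$.

For all other $k$, the point $\eta=M^T\xi$ satisfies $|\eta-k|\ge(|k|+|\eta|)/4$. Integration by parts in
$$\mu_k(\eta)=\mathbb E\int\chi(Y/5\rho)\,e^{2\pi i(k\cdot(\Phi(Y)-\Phi(0))-\eta\cdot Y)}\,dY$$
shows that these $k$ contribute $O(R^{-10})$ in total. ∎

## 4. Stability of the covariance under smooth multipliers

**Lemma 4.1.** *Let $q$ be a bump of scale $r\ge\rho$ on $\mathbb R^2\times\mathbb R^2$. Then $|\mathcal S_\rho[q](f)|\lessapprox\mathcal S_\rho(f)$. If $q$ vanishes on the diagonal, then $|\mathcal S_\rho[q](f)|\lessapprox(\rho/r)\mathcal S_\rho(f)$.*

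*Proof.* By (9) and Lemma 3.3, $\mathcal S_\rho(e^{2\pi i\eta\cdot Y}f)\lessapprox(1+\rho|\eta|)^4\mathcal S_\rho(f)$. Write $q$ as a Fourier integral and apply the Cauchy–Schwarz inequality for $\mathcal S_\rho$.

For the second claim we may first multiply $q$ by $\chi((Y-Z)/5\rho)$. The product is $\rho/r$ times a function that is a bump of scale $r$ in $Y$ and of scale $\rho$ in $Y-Z$, so the same argument applies. ∎

**Lemma 4.2.** *If $r\ge R^\delta\rho$ and $p$ is a bump of scale $r$ supported in an annulus $|Y|\asymp r$, then $\mathcal P_\rho(pf)=\mathcal S_\rho(pf)\lessapprox\mathcal P_\rho(f)$.*

*Proof.* By Lemma 3.1, the sesquilinear forms $\mathcal P_\rho$ and $\mathcal S_\rho$ agree when one argument is supported in $|Y|\ge20\rho$. Choose real bumps $\chi_0,\dots,\chi_n$ of scale $r$ in annuli $|Y|\asymp r$, with $n=3/\delta$, such that $\chi_0=1$ on $\operatorname{supp}p$ and $\chi_{i+1}=1$ near $\operatorname{supp}\chi_i$, up to distance $10\rho$. Put $a_i=\mathcal S_\rho(\chi_if)$. Then
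$$a_i=\operatorname{Re}\mathcal P_\rho(f,\chi_i^2f)-\tfrac12\mathcal S_\rho\big[(\chi_i(Y)-\chi_i(Z))^2\big](\chi_{i+1}f).$$
Cauchy–Schwarz and Lemma 4.1 give $a_i\lessapprox(\mathcal P_\rho(f)a_i)^{1/2}+R^{-\delta}a_{i+1}$, and hence $a_i\lessapprox\mathcal P_\rho(f)+R^{-\delta}a_{i+1}$.

Since $g_2=1$ on these annuli, (9) and (3) give $a_n\lessapprox\rho^3\mathcal P_\rho(f)$. Iterating yields $a_0\lessapprox\mathcal P_\rho(f)$. Finally $\mathcal S_\rho(pf)\lessapprox a_0$ by Lemma 4.1. ∎

We now mix the scales:
$$\mathcal P=\sum_{\rho\in\mathcal D}(\rho/\ell)^2\mathcal P_\rho,\qquad\mathcal S=\sum_{\rho\in\mathcal D}(\rho/\ell)^2\mathcal S_\rho.$$

**Proposition 4.3.** *Put $\langle Y\rangle=(|Y|^2+r_0^2)^{1/2}$. Suppose that, for $|Y|,|Z|\le20L$ and all multi-indices $\mu,\nu$,*
$$|\partial_Y^\mu\partial_Z^\nu q|\lesssim\epsilon\Big(\frac{\langle Y\rangle\langle Z\rangle}{L^2}\Big)^{7/2}\langle Y\rangle^{-|\mu|}\langle Z\rangle^{-|\nu|}.\tag{11}$$
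*Then $|\mathcal P[q](f)|\lessapprox\epsilon\,\mathcal P(f)$ for $f$ supported in $|Y|\le12L$.*

*Proof.* We first show that a bump $p$ of scale $r$ supported where $\langle Y\rangle\asymp r$, with $r_0\le r\lesssim L$, satisfies
$$\mathcal P(pf)\lessapprox(L/r)^7\mathcal P(f).\tag{12}$$
If $r\asymp r_0$, the support of $p$ contains $O(r_0^2)$ points of $X_\rho$. Cauchy–Schwarz and (3) give $\mathcal P_\rho(pf)\lesssim r_0^2\ell^2\mathcal P_\rho(f)$, and $r_0^2\ell^2=(\ell/r_0)^7$.

Otherwise $p$ is supported in an annulus $|Y|\asymp r$. Let $s$ be the largest element of $\mathcal D$ not exceeding $R^{-\delta}r$, so that $\ell/s\lesssim L/r$. Lemma 4.2 handles the scales $\rho\le s$. For $\rho>s$ we use (4), then (9) with Lemma 3.3, then Lemma 4.2:
$$\mathcal P_\rho(pf)\le(\rho/s)^4\mathcal S_\rho(pf)\lessapprox(\rho/s)^5\mathcal S_s(pf)\lessapprox(\rho/s)^5\mathcal P_s(f).$$
The weights contribute a further factor $(\rho/s)^2$, which proves (12).

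Now split $q$ into $O(\log^2R)$ smooth pieces on which $\langle Y\rangle\asymp r$ and $\langle Z\rangle\asymp r'$. Expand each piece in a double Fourier series and multiply by cutoffs. The coefficients are $\epsilon(rr'/L^2)^{7/2}$ times a rapidly decreasing sequence. Cauchy–Schwarz and (12) finish the proof. ∎

## 5. Transfer to the sphere

### 5.1. Comparison triangles

Write $d(x,y)$ for geodesic distance on $S$, and put $j(Y)=\operatorname{sinc}(|Y|/R)$, where $\operatorname{sinc}t=\sin t/t$.

**Lemma 5.1.** *For $|Y|,|Z|\le cR$ there is a rotation invariant function*
$$\Delta(Y,Z)=-\Delta(Z,Y)=R^{-2}(Y\wedge Z)\,n(Y/R,Z/R),$$
*with $n$ analytic and $n(0,0)=1/6$, having the following property. If $\gamma$ is the angle from $Y$ to $Z$, the spherical triangle with sides $|Y|,|Z|$ and included angle $\gamma+\Delta$ has third side $|Y-Z|$.*

*Proof.* Scale to $R=1$. Put $r_1=|Y|$, $r_2=|Z|$, $r_3=|Y-Z|$, and let $\gamma'$ be the spherical angle. The half-angle formulas give $\tan(\gamma'/2)=\kappa\tan(\gamma/2)$, where
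$$\kappa^2=\frac{D_-}{D_+},\qquad D_\pm=\frac{2(\cos(r_1\pm r_2)-\cos r_3)}{r_3^2-(r_1\pm r_2)^2}=1-\frac{r_3^2+(r_1\pm r_2)^2}{12}+\cdots.$$
The quantity $(\kappa-1)/(\kappa+1)$ is analytic in $(r_1^2+r_2^2,\,r_1r_2,\,r_3^2)$ and odd in $r_1r_2$. It therefore equals $r_1r_2\,n_0$, with $n_0$ analytic in $(Y,Z)$ and $n_0(0,0)=1/12$. Then
$$\gamma'-\gamma=2\arctan\frac{n_0\,Y\wedge Z}{1-n_0\,Y\cdot Z}.\qquad∎$$

The factor $\mathcal J=1+\partial_\gamma\Delta$ equals $1$ if $Y=0$ or $Z=0$. Hence
$$\log\mathcal J=\frac{Y\cdot Z}{6R^2}+\frac1{R^2}\sum_{i,k}Y_iZ_k\,b_{ik}(Y/R,Z/R),\tag{13}$$
with analytic functions $b_{ik}$ vanishing to second order at the origin. Comparing thin isosceles triangles gives $\mathcal J(Y,Y)=1/j(Y)$.

For each $\rho$, let $\tilde g_2(x,y)$ be the value of $g_2$ at distance $d(x,y)$. Let $\tilde g_3(x,y,z)$ be the value of $g_3$ at a planar triangle with sides $d(x,y),d(x,z),d(y,z)$. For small triangles this is the change of variables of Lemma 5.1. For triangles of diameter above $20\rho$, only $g_2$ is involved, by Lemma 3.1. Thus $\tilde g_3$ is symmetric and nonnegative. Moreover
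$$\int_S\tilde g_3(x,y,z)\,dz=m_\rho(x,y)\,\tilde g_2(x,y),\qquad m_\rho=|S|+O(1).\tag{14}$$
For $d(x,y)\le20\rho$ this is (6), with $\psi_Y(Z)=j(Z)\mathcal J(Y,Z)\chi(Z/15\rho)$. For $d(x,y)>20\rho$, the function $m_\rho$ is the constant $|S|+2\int hj$, and (5) applies. We choose $C_0$ so that $m_\rho\ge N-2$ everywhere.

### 5.2. A Gaussian displacement

Let $K_0$ be the autocorrelation of a smooth radial function on $\mathbb R^3$, with $K_0(0)=1$ and support in the unit ball. Put
$$K(r)=L\ell^{-2}e^{-r/L}K_0(r/L).$$
This function is positive definite on $\mathbb R^3$. A continuous radial positive definite function on $\mathbb R^3$ that vanishes for $r\ge\pi R$ is also positive definite for geodesic distance on the three-sphere of radius $R$ [12], and hence on $S$.

Let $V$ on $S$ and $V'$ on $\mathbb R^2$ be continuous centered Gaussian fields with values in $\mathbb R^3$, whose coordinates are independent and have covariance $K$. The planar spectral density of $e^{-r}K_0(r)$ is the convolution of $2\pi(1+4\pi^2|\xi|^2)^{-3/2}$ with a probability measure. So the Cameron–Martin norm of $V'$ satisfies
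$$\|v\|_{\mathcal H}^2\lesssim\ell^2\int(L^{-1}+|\xi|)^3|\hat v|^2.\tag{15}$$

Put $Ty=R\,(y+V(y))/|y+V(y)|$. Draw $(x,y,z)$, independently of $V$, from the normalization of
$$\sum_{\rho\in\mathcal D}(\rho/\ell)^2\,\tilde g_3\,dx\,dy\,dz.$$
Let $\pi_0$ be the law of $(Tx,Ty,Tz)$.

### 5.3. Positivity

**Proposition 5.2.** *After rescaling to $\mathbb S^2$, the measure $\pi_0$ is a pseudo-distribution.*

*Proof.* Put $F_x(y)=F(Tx,Ty)$. By (14) and $m_\rho\ge N-2$, the quantity $Q_{\pi_0}(F)$ is at least a positive multiple of
$$\int_S\mathbb E\Big[\sum_\rho(\rho/\ell)^2\Big(\int\tilde g_2(x,y)F_x(y)\,dy\Big)^2+\iint F_x(y)F_x(z)\,\Gamma_x(dy,dz)\Big]dx.$$
Here $\Gamma_x$ is the sum, with the same weights, of
$$\big(\tilde g_3(x,y,z)-\tilde g_2(x,y)\tilde g_2(x,z)\big)\,dy\,dz$$
and of the measure $\tilde g_2(x,y)\,dy$ on the diagonal. It is supported in $d(y,z)\le40\ell$. Fix $x$. It suffices to show that the $\Gamma_x$ term has nonnegative expectation.

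*Step 1: localization.* Put $o_0=x$, and let $o_1,o_2,\dots$ be a maximal $L$-separated subset of $\{d(x,\cdot)\ge10L\}$. Take nonnegative bumps $\chi_i$ of scale $L$, radial about $o_i$. The bump $\chi_0$ equals $1$ up to radius $11L$ and vanishes beyond $12L$. The others equal $1$ up to radius $2L$ and vanish beyond $3L$.

Then $w(y,z)=\sum_i\chi_i(y)\chi_i(z)\asymp1$ for $d(y,z)\le L$. We treat separately the terms
$$I_i=\mathbb E\iint\frac{\chi_i(y)\chi_i(z)}{w(y,z)}F_x(y)F_x(z)\,\Gamma_x(dy,dz).$$

*Step 2: coordinates.* Let $\exp$ be the exponential map at $o_i$, with the tangent plane identified with $\mathbb C$. Put $\langle Y\rangle=(|Y|^2+s^2)^{1/2}$, where $s=r_0$ if $i=0$ and $s=L$ otherwise. Choose a smooth function $b(Y,Z)$ of $\langle Y\rangle/\langle Z\rangle$ with $b(Y,Z)+b(Z,Y)=1$ and with $b=0$ for $\langle Y\rangle\ge2\langle Z\rangle$. Define
$$v_Z(W)=\exp\big(e^{-\mathrm i\,b(W,Z)\Delta(W,Z)}W\big)-\exp W\in\mathbb R^3,$$
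$$y=\exp Y+v_Z(Y),\qquad z=\exp Z+v_Y(Z).$$
The two rotations increase the angle at $o_i$ by $\Delta(Y,Z)$. So $(o_i,y,z)$ and $(0,Y,Z)$ have the same side lengths, and $dy\,dz=j(Y)j(Z)\mathcal J\,dY\,dZ$. On the diagonal this factor equals $j(Y)$, which is the Jacobian of $dy$.

Thus $\Gamma_x$ becomes $j(Y)j(Z)\mathcal J$ times the kernel of $\mathcal Q$, where $\mathcal Q=\mathcal P$ for $i=0$ and $\mathcal Q=\mathcal S$ for $i\ge1$.

The function $v_Z$ is $\langle Z\rangle^3/R^2$ times a bump of scale $\langle Z\rangle$, and each derivative in $Z$ costs a factor $\langle Z\rangle^{-1}$. By (15),
$$\|\partial_Z^\nu v_Z\|_{\mathcal H}\lesssim\ell R^{-2}\langle Z\rangle^{5/2-|\nu|}.\tag{16}$$

*Step 3: absorbing the distortion.* For $i=0$, the vectors $(V(x),V(y),V(z))$ and $(V'(0),V'(Y),V'(Z))$ have the same law, since the side lengths agree. For $i\ge1$ the same holds with $V'(0)$ replaced by an independent copy, since $K$ vanishes beyond $L$. Let $F^\flat(Y)$ be the value of $F$ at the radial projections of $x+V'(0)$ and $\exp Y+V'(Y)$, with the same replacement.

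The key point is that $v_Y(0)=v_Y(Y)=0$. Hence the single shift $v=v_Y+v_Z$ of the field vanishes at $0$, moves $\exp Y$ to $y$, and moves $\exp Z$ to $z$. By the Cameron–Martin formula [2], the law of $V'+v$ has density $\exp(\langle v,V'\rangle_{\mathcal H}-\frac12\|v\|_{\mathcal H}^2)$ with respect to that of $V'$. Therefore
$$\mathbb E\,F_x(y)F_x(z)=e^{-\langle v_Y,v_Z\rangle_{\mathcal H}}\;\mathbb E\big[F^\sharp(Y)F^\sharp(Z)\big],$$
where
$$F^\sharp(Y)=F^\flat(Y)\,e^{\langle v_Y,V'\rangle_{\mathcal H}-\|v_Y\|_{\mathcal H}^2/2}.$$
This random function has bounded second moments and is almost surely bounded on the patch.

Write $w_0(Y)=w(\exp Y,\exp Y)^{1/2}$ and $f=(\chi_i\circ\exp)\,jF^\sharp/w_0$. We obtain
$$I_i=\mathbb E\,\mathcal Q\big[e^{Y\cdot Z/6R^2}(1+q_1)(1+q_2)\big](f),$$
where
$$1+q_1=\mathcal J\,e^{-Y\cdot Z/6R^2-\langle v_Y,v_Z\rangle_{\mathcal H}},\qquad1+q_2=\frac{w_0(Y)w_0(Z)}{w(y,z)}.$$

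*Step 4: the remaining multipliers.* Let $i=0$. By (13) and (16), $q_1$ satisfies (11) with
$$\epsilon=\frac{\ell^2L^7}{R^4r_0^2}+\frac{L^9}{R^4r_0^5}\lesssim R^{-0.02}.$$
Proposition 4.3 gives $|\mathcal P[q_1](f)|\lessapprox R^{-0.02}\mathcal P(f)$.

Without changing the form, we may cut $(1+q_1)q_2$ off to $|Y-Z|\le L$ and $|Y|,|Z|\le13L$. It then vanishes unless $|Y|,|Z|\ge6L$, and it is a bump of scale $L$ that vanishes on the diagonal. Lemmas 4.1 and 4.2 bound its contribution by $R^{-\delta}\mathcal P(f)$, up to logarithms.

For $i\ge1$, after the same cutoffs, $q_1$ is $R^{-0.02}$ times a bump of scale $L$. Both bounds then hold for $\mathcal S$ by Lemma 4.1.

In either case $\mathcal Q[(1+q_1)(1+q_2)]\ge\frac12\mathcal Q\ge0$ on all functions supported in the patch. Finally, $e^{Y\cdot Z/6R^2}$ is a sum of products $p(Y)p(Z)$ with real monomials $p$. Hence $I_i\ge0$. ∎

## 6. A separated pseudo-distribution of low energy

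**Proposition 6.1.** *For large $N$ there is a pseudo-distribution $\pi$, carried by $\theta d_N$-separated triples, with $E(\pi)\le H_N+O(N^{0.997})$.*

By Lemma 2.1, this proves Theorem 1.2.

*Proof.* *Energy before displacement.* By (14), the pair marginal of the component $\rho$ is proportional to
$$g=\tilde g_2\cdot\big(1+O(N^{-1})\mathbf 1_{d\le20\rho}\big).$$
In normal coordinates at $x$ we have $dy=j(Y)\,dY$ and $dy/|x-y|=\cos(|Y|/2R)\,dY/|Y|$. On the support of $h$, split the last weight into $k_0\cos(|Y|/2R)$ and $O(\log R)$ bumps of scale at least $R^\delta$ that vanish at $0$. Then (5), (7) and the separation of $X_\rho$ give
$$\int g\,dy=|S|-1+O\Big(\frac1{\rho^2}+\frac{\rho^2}N\Big),\qquad\int\frac{g\,dy}{|x-y|}=\frac{|S|}R+\zeta+O\Big(\frac{R^{2\delta}\log R}{\rho^2}+\frac\rho N\Big).$$
The energy of this component on the unit sphere is $C_NR$ times the quotient of the second integral by the first. It equals
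$$H_N+O\big(R^{3+2\delta}\rho^{-2}\log R+R\ell\big).$$
The component has probability $O(\rho^2/\ell^2)$. The total error is therefore $\lessapprox R^{3+2\delta}\ell^{-2}=R^{1.993}$.

*Effect of the displacement.* Write $\pi_0=\pi_1+\pi_2$, where $\pi_1$ comes from the event that $|V|\le R^{-1/10}$ at all three points. Since $K(0)\le R^{-1/2}$, the mass of $\pi_2$ is $O(e^{-cR^{3/10}})$. After rescaling, $\pi_1$ is carried by $\theta d_N$-separated triples.

On this event put $r=|x-y|$. By Taylor's formula, $|Tx-Ty|^{-1}$ equals $r^{-1}$, plus a term linear in $V$, plus
$$O\Big(\frac1r\Big(\frac{|V(x)|}R+\frac{|V(x)-V(y)|}r\Big)^2\Big).$$
The linear term has mean zero, because the event is invariant under $V\mapsto-V$. Since $\mathbb E|V(x)-V(y)|^2\lesssim r/\ell^2$, the remainder has mean $O(\ell^{-2}r^{-2})$. The displacement thus adds $O(R^3\ell^{-2}\log R)$. Altogether
$$E(\pi_1)\le H_N+O(N^{0.997}).$$

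*Removal of $\pi_2$.* Return to the unit sphere. Every $\theta d_N$-separated pair $x,y$ lies in a $\theta d_N$-separated set $X(x,y)$ of $N+1$ points. To obtain one, start from a fixed separated set of $N+100$ points, which exists because $\theta<1$. Delete the points too close to $x$ or $y$, insert $x$ and $y$, and discard surplus points in a fixed order. By (1),
$$Q_{\pi_{X(x,y)}}(F)\ge\frac1{N-1}\int F^2\,d\pi_{X(x,y)}\ge N^{-3}F(x,y)^2.$$

Let $\pi$ be the normalization of $\pi_1+N^4\int\pi_{X(x,y)}\,d\pi_2$, where the integral runs over separated pairs $x,y$. To test $Q_\pi$ we may assume that $F$ vanishes on all other pairs. Proposition 5.2 gives
$$Q_{\pi_1}(F)\ge-Q_{\pi_2}(F)\ge-(N-1)\int F^2d\pi_2,$$
so $Q_\pi(F)\ge0$. The added term and the normalization change the energy by $o(1)$. ∎

## 7. The cost of curvature for actual configurations

In this section $S$ has area exactly $N=4\pi R^2$, and $X\subset S$ is a rescaled minimizer. By Dahlberg's theorem [7], the distances between points of $X$ are bounded below by an absolute constant.

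### 7.1. Local distortion

Fix a small absolute constant $\eta$. The *neighbors* of $x\in X$ are the other points of $X$ within distance $3a/2$. Call $x$ *regular* if it has exactly six neighbors and, in normal coordinates, they lie within $\eta$ of the six vertices of a regular hexagon of side $a$ centered at $x$. Let $\varepsilon_x$ be the least such tolerance, and put $\varepsilon_x=1$ if $x$ is irregular. Set
$$\mathcal E=\sum_{x\in X}\varepsilon_x^2.$$

For $10\le n\le\log R$, call $x$ *$n$-regular* if $\varepsilon_y\le\eta n^{-3}$ for every $y\in X$ within $2na$ of $x$. By separation, all but $O(n^8\mathcal E)$ points are $n$-regular.

At an $n$-regular point take oriented normal coordinates $\psi_x$, with one neighbor in the direction of a minimal vector of $\Lambda$. Follow a shortest lattice path from $0$ to $\lambda$, where $|\lambda|\le na$. Each step changes length and direction by $O(\max\varepsilon_y+n^2R^{-2})$. We therefore reach a point $x(\lambda)\in X$ with
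$$|\psi_x(x(\lambda))-\lambda|\lesssim n^2\max\varepsilon_y+n^4R^{-2}.\tag{17}$$
For small $\eta$ the left side is less than $a/10$. Since the points reached are regular, $x(\lambda)$ is unique, lattice neighbors correspond to neighbors, and every point of $X$ within $(n-1)a$ of $x$ is labeled. The labelings from nearby centers differ by orientation-preserving symmetries of $\Lambda$.

**Lemma 7.1.** $\mathcal E\gtrsim R$.

*Proof.* Assume $\mathcal E\le R$. Let $\mathcal G$ be the set of $100$-regular points. At each point of $S$, let $\bar\varepsilon$ be $R^{-2}$ plus the largest $\varepsilon_y$ within distance $100a$. Then $\int_S\bar\varepsilon^2\lesssim\mathcal E+1$.

For $x,y\in\mathcal G$ at distance at most $10a$, (17) gives $\psi_x=\gamma_{xy}\psi_y+O(\bar\varepsilon)$ in $C^2$ near $x$. Here $\gamma_{xy}$ has the form $z\mapsto e^{\pi\mathrm ik/3}z+\lambda$ with $\lambda\in\Lambda$. These maps form a discrete group, so $\gamma_{xy}\gamma_{yz}=\gamma_{xz}$.

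For $y\in\mathcal G$ take a bump $\beta_y\ge0$ that equals $1$ within distance $a$ of $y$ and vanishes beyond $2a$. Put $\beta=\sum\beta_y$. Where $\beta\ge1/2$, define
$$\Psi=\beta^{-1}\sum_y\beta_y\,\gamma_{xy}\psi_y$$
near each $x\in\mathcal G$. This map is well defined up to the group, and $\Psi=\psi_x+O(\bar\varepsilon)$ in $C^2$.

Let $\chi$ be a smooth function of $\beta$, equal to $0$ for $\beta\le1/2$ and to $1$ for $\beta\ge1$, multiplied by a unit-scale cutoff that vanishes near the north pole. Its gradient is bounded and is supported within bounded distance of $X\setminus\mathcal G$ or the pole, on an area $O(\mathcal E+1)$. Away from the pole, $\chi=1$ on the Voronoi cells of $\mathcal G$. These have areas $1+O(\varepsilon_x+R^{-2})$, so they cover all of $S$ except an area $O(R^{3/2})$.

Let $w$ be the oriented stereographic coordinate, in which the metric is $\mu|dw|$ with $\mu=(1+|w|^2/4R^2)^{-1}$. Then
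$$|\Psi_w|\asymp\mu,\qquad|\Psi_{\bar w}|\lesssim\mu\bar\varepsilon,\qquad|\Psi_{ww}|\lesssim\mu(\bar\varepsilon+R^{-1}).$$
The functions $Z=\chi\Psi_w^6$ and $F_1=6\chi\Psi_w^5\Psi_{\bar w}$ are single-valued and compactly supported in $\mathbb C$. They satisfy $Z_{\bar w}=(F_1)_w+F_2$, where
$$F_2=-30\chi\Psi_w^4\Psi_{ww}\Psi_{\bar w}-6\chi_w\Psi_w^5\Psi_{\bar w}+\chi_{\bar w}\Psi_w^6.$$
The bounds above give $\|F_1\|_{L^2}^2+\|F_2\|_{L^1}\lesssim\mathcal E+1$.

Thus $Z$ is the Beurling transform of $F_1$ plus $(\pi w)^{-1}*F_2$. The Beurling transform is an isometry of $L^2$, so
$$R^2\lesssim\int_{|w|\le R}|Z|\lesssim R\|F_1\|_{L^2}+R\|F_2\|_{L^1}\lesssim R(\mathcal E+1).\qquad∎$$

### 7.2. Steep Gaussians

We apply $G_\alpha$ to chords, and note that $\int_SG_\alpha(x-y)\,dy=(1-e^{-4\pi\alpha R^2})/\alpha$. Define
$$D(\alpha)=\frac1N\sum_{x\ne y}G_\alpha(x-y)-(\Theta(\alpha)-1)+\frac{e^{-4\pi\alpha R^2}}\alpha.$$
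Since $1/r=\int_0^\infty e^{-\pi\alpha r^2}\alpha^{-1/2}d\alpha$ and $\int_Sdy/|x-y|=N/R$, we have
$$E_N^*=H_N+\frac{NR}2\int_0^\infty D(\alpha)\,\frac{d\alpha}{\sqrt\alpha}.\tag{18}$$

**Lemma 7.2.** *Put $P=\pi\alpha\sum_\lambda|\lambda|^2G_\alpha(\lambda)$. There is an absolute constant $\alpha_0$ such that $D(\alpha)\gtrsim P/R$, uniformly for $\alpha\ge\alpha_0$ and large $N$.*

*Proof.* Put $t=\pi\alpha a^2$ and $P_1=6te^{-t}$. In this proof $o(\cdot)$ refers to $\alpha\to\infty$, uniformly in large $N$; thus $P_1=(1+o(1))P$. For a regular point $x$ and a neighbor $y$, put
$$s_{xy}=|x-y|^2/a^2-1,\qquad s_x=\tfrac16\sum_ys_{xy}.$$
Sums of these quantities run over regular $x$.

*Areas.* Let $A_x$ be the area of the Voronoi cell of $x$. Consider a planar cell whose six neighbors have angular gaps $\gamma_i$ close to $\pi/3$. If all six are at distance $a$, its area is
$$\frac{a^2}4\sum_i\tan\frac{\gamma_i}2\ge1+c\sum_i\Big(\gamma_i-\frac\pi3\Big)^2.$$
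The derivative of the area in $s_{xy}$ is $\frac16+O(\varepsilon_x)$. Hence, with $c_1,C_1$ independent of $\eta$, a regular point satisfies
$$A_x-1\ge s_x+c_1\varepsilon_x^2-C_1\sum_ys_{xy}^2-O(R^{-2}).$$

In a planar set with minimal distance at least $a$, every Voronoi cell has area at least $1$, with equality only for the regular hexagon [10]. In the case of equality, all points other than the six nearest are at distance at least $\sqrt3a$.

By compactness there is therefore $\eta'>0$ with the following property for large $R$. Call a pair *close* if its distance is at most $(1-\eta')a$. Then every irregular point either has $A_x\ge1+\eta'$ or lies within $1/\eta'$ of a close pair. Let $n_i$ count the irregular points and $n_c$ the close pairs. From $\sum A_x=N$ we get
$$-\sum s_x\ge c\,\mathcal E-C_1\sum s_{xy}^2-Cn_c-C.\tag{19}$$

*Neighbors.* For regular $x$ and a neighbor $y$, with $s=s_{xy}$,
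$$G_\alpha(x-y)=e^{-t}(1-ts)+e^{-t}(e^{-ts}-1+ts).$$
If $t\ge1/\eta$, the last bracket is at least $c\,ts^2/\eta$, with $c$ absolute. For a close pair and large $t$ it is also at least $\frac12e^{\eta't}$. A close pair at an irregular point contributes at least $e^{-t}e^{\eta't}$. The sum over ordered pairs of neighbors is therefore at least
$$6Ne^{-t}+P_1\Big(-\sum s_x+\frac c\eta\sum s_{xy}^2+\frac{ce^{\eta't}}tn_c-\frac{n_i}t\Big).\tag{20}$$

*Distant pairs.* Let $\mathcal O\subset\Lambda$ be an orbit of the rotation by $\pi/3$, consisting of vectors of length $r>a$. Put $n=\lceil r/a\rceil+10$ and assume $5n\le\log R$. Join $0$ to each $\lambda\in\mathcal O$ by a strip of $O(n)$ lattice triangles along the segment, choosing the six strips equivariantly.

Unfolding a strip expresses its squared end-to-end distance as a smooth function of the squared edge lengths. This function is homogeneous of degree one, and its first two derivatives are $O(n^C)$. So, for $n$-regular $x$,
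$$\sum_{\lambda\in\mathcal O}\big(|x-x(\lambda)|^2-r^2\big)=\sum_ec_e\,s_{x(e)}+O\Big(n^C\Big(R^{-2}+\sum_{d(x,y)\le2na}\varepsilon_y^2\Big)\Big).$$
Here $e$ runs over the edges of the strips. The coefficients $c_e=O(n^C)$ are invariant under the rotation, and $\sum c_e=6r^2$ by homogeneity.

Sum over the $n$-regular $x$. An edge of $X$ with a $5n$-regular endpoint receives the sum of the $c_e$ over one of the three parallel classes, which is $2r^2$. There are $O(n^C\mathcal E)$ other edges. The total is thus
$$6r^2\sum s_x+O\big(n^C(\mathcal E+1)\big).$$

Now use the convexity of $G_\alpha$ in the squared distance and sum over the orbits. The pairs $(x,x(\lambda))$ are distinct, and none is a pair of neighbors. The errors, including the omitted points, sum to
$$O\Big((\mathcal E+1)\,\alpha\sum_{|\lambda|>a}|\lambda|^CG_\alpha(\lambda)\Big)=o(P)(\mathcal E+1).$$
Omitting the orbits with $5n>\log R$ costs $N\sum_{|\lambda|\ge c\log R}G_\alpha(\lambda)=o(P)$. So the distant pairs contribute at least
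$$N(\Theta-1-6e^{-t})-(P-P_1)\sum s_x-o(P)(\mathcal E+1).\tag{21}$$

Add (20) and (21) and insert (19). With $\eta$ small and then $\alpha_0$ large, we obtain $ND(\alpha)\ge P(c\,\mathcal E-C)$. Lemma 7.1 completes the proof. ∎

### 7.3. The remaining Gaussians

This is the only place where Theorem A is used.

**Lemma 7.3.** *For $0<\alpha\le\alpha_0$ we have $D(\alpha)\ge-C\alpha^{-3}R^{-4/3}$ and $D(\alpha)\ge-(\Theta(\alpha)-1/\alpha)$.*

*Proof.* The second bound is the positive definiteness of $G_\alpha$, applied to the counting measure of $X$ minus area measure.

For the first, put $L_1=R^{2/3}$. Let $\psi\ge0$ be a fixed radial bump dilated to scale $L_1$ and normalized by $\int\psi^2=1$. Then $W=\psi*\psi$ satisfies $0\le1-W(Y)\lesssim|Y|^2/L_1^2$.

Rotate $X$ uniformly at random and apply Lambert's equal-area azimuthal projection, obtaining planar points $Y_x$. The measure with mass $\psi(Y_x)$ at each $Y_x$ has mean $\psi\,dY$. Take $f$ from Theorem A. Since $\hat f\ge0$, Jensen's inequality gives
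$$f(0)+\mathbb E\sum_{x\ne y}\psi(Y_x)\psi(Y_y)f(Y_x-Y_y)\ge\int fW\ge\hat f(0)-\int G_\alpha(1-W).$$
Using $f\le G_\alpha$ and $2\psi(Y_x)\psi(Y_y)\le\psi(Y_x)^2+\psi(Y_y)^2$, we get
$$\mathbb E\sum_x\psi(Y_x)^2\sum_{0<d(x,y)\le CL_1}G_\alpha(Y_x-Y_y)\ge\Theta(\alpha)-1-C\alpha^{-2}R^{-4/3}.\tag{22}$$

Condition on $Y_x$. The tangent vector $v$ from $x$ to $y$ has length $r=d(x,y)$ and a uniform direction. We have $Y_y-Y_x=Av+O(L_1r^2/R^2)$, where $\det A=1$ and $A^TA=I+O(L_1^2/R^2)$. These two facts imply $\frac12\operatorname{tr}A^TA=1+O(L_1^4/R^4)$.

Consequently $|Y_y-Y_x|^2-|x-y|^2$ is $O(r^2R^{-2/3})$, and its conditional mean is $O((1+r)^3R^{-4/3})$. By Taylor's formula, the conditional mean of $G_\alpha(Y_x-Y_y)$ is at most
$$G_\alpha(x-y)+CR^{-4/3}(1+r)^4e^{-\pi\alpha r^2/2}.$$
By separation, the errors sum over $y$ to $O(\alpha^{-3}R^{-4/3})$. Since $\mathbb E\psi(Y_x)^2=1/N$, the claim follows from (22). ∎

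## 8. Proof of the main results

*Proof of Proposition 1.3.* Split the integral in (18) at $(\log R)^{-2}$ and at $\alpha_0$. Since $\Theta(\alpha)-1/\alpha=\alpha^{-1}\sum_{k\in\Lambda^*\setminus0}e^{-\pi|k|^2/\alpha}$, Lemma 7.3 bounds the first part below by $-O(R^{-10})$. It bounds the second below by $-O(R^{-4/3}\log^5R)$. By Lemma 7.2, the third is at least $c/R$. ∎

*Proof of Theorem 1.1.* Combine Theorem 1.2 with Proposition 1.3, and halve the constant. ∎

*Proof of Corollary 1.4.* Let $X\subset\mathbb S^2$ be a minimizer. By [7], there is an absolute $\theta_0\in(0,1)$ such that the distances in $X$ are at least $3\theta_0d_N$. By Theorem 1.1, it suffices to exclude a separation step from $d$ to $d'$ with $d<\theta_0d_N\le d'$.

The packing bound gives two disjoint pairs in $X$ at distance at most $2d_N$. In each pair, move one point to distance exactly $\theta_0d_N$ from the other. The new configuration $X'$ is $\theta_0d_N$-separated. Summing the changes over dyadic annuli gives $E_N(X')\le E_N^*+O(\sqrt N\log N)$. A fraction $6/C_N$ of its triples contains one of the two pairs.

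Take $\pi$ from Proposition 6.1 for $\theta_0$, and put $\pi'=\frac12(\pi+\pi_{X'})$. Lemma 2.1, applied to the separation step, gives $E(\pi')\ge e+3\beta>E_N^*$. But Propositions 6.1 and 1.3 give
$$E(\pi')\le E_N^*-cN+O(N^{0.997}),$$
a contradiction for large $N$.

Finally, an inexact certificate as in [21], with energy bound $U>E_N^*$ and residual norm $\varrho$, is a certificate of value $U-C_N\varrho$. Hence $C_N\varrho\ge cN$. ∎

## 9. Concluding remarks

*Scope.* The obstruction concerns every three-point certificate with the stated cutoffs, so neither a higher degree nor more accurate rounding removes it. It does not cover a cutoff $(1-o(1))d_N$, should one be proved by other means. It also does not cover four-point bounds or case distinctions such as those of [22].

*Constants.* We have not optimized the exponent $0.997$. The thresholds $N_0$ and $N_1$ are not explicit, and the proof does not identify the last $N$ for which the three-point bound is tight.

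*Toward four-point bounds.* The construction relies on the fact that three points cannot compare the lattice orientation at two distant places. Two distant pairs can. Whether some fixed higher level of the moment hierarchy determines $E_N^*$ up to $o(N)$ is not settled here.

## References

1. C. Bachoc and F. Vallentin, *New upper bounds for kissing numbers from semidefinite programming*, J. Amer. Math. Soc. **21** (2008), 909–924.
2. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
3. M. J. Bowick, D. R. Nelson, and A. Travesset, *Interacting topological defects on frozen topographies*, Phys. Rev. B **62** (2000), 8738–8751.
4. J. S. Brauchart, D. P. Hardin, and E. B. Saff, *The next-order term for optimal Riesz and logarithmic energy asymptotics on the sphere*, Contemp. Math. **578** (2012), 31–61.
5. H. Cohn and J. Woo, *Three-point bounds for energy minimization*, J. Amer. Math. Soc. **25** (2012), 929–958.
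6. H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.
7. B. E. J. Dahlberg, *On the distribution of Fekete points*, Duke Math. J. **45** (1978), 537–542.
8. D. de Laat, *Moment methods in energy minimization: new bounds for Riesz minimal energy problems*, Trans. Amer. Math. Soc. **373** (2020), 1407–1453.
9. M. Faulhuber and P. Petersen, *Uniqueness of the hexagonal lattice's universal optimality*, arXiv:2611.06278, 2026.
10. L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.
11. G. Friesecke, R. D. James, and S. Müller, *A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity*, Comm. Pure Appl. Math. **55** (2002), 1461–1506.
12. T. Gneiting, *Strictly and non-strictly positive definite functions on spheres*, Bernoulli **19** (2013), 1327–1349.
13. W. Habicht and B. L. van der Waerden, *Lagerung von Punkten auf der Kugel*, Math. Ann. **123** (1951), 223–234.
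14. B. I. Halperin and D. R. Nelson, *Theory of two-dimensional melting*, Phys. Rev. Lett. **41** (1978), 121–124.
15. L. Kryvonos, L. Liehr, and M. A. Taylor, *Energy minimization for eight points on the sphere*, arXiv:2609.22077, 2026.
16. A. B. J. Kuijlaars and E. B. Saff, *Asymptotics for minimal discrete energy on the sphere*, Trans. Amer. Math. Soc. **350** (1998), 523–538.
17. S. Müller, L. Scardia, and C. I. Zeppieri, *Geometric rigidity for incompatible fields, and an application to strain-gradient plasticity*, Indiana Univ. Math. J. **63** (2014), 1365–1396.
18. C. B. Muratov and T. M. Simon, *Wigner crystallization in the plane*, arXiv:2612.00414, 2026.
19. OpenAI, *Universal optimality of the triangular lattice*, preprint, 23 September 2026, github.com/openai/math.
20. F. Theil, *A proof of crystallization in two dimensions*, Comm. Math. Phys. **262** (2006), 209–236.
21. K. Xie, *Exact certification of irrational global minimizers from inexact sum-of-squares certificates*, Research Square preprint, 2026, doi:10.21203/rs.3.rs-11723965/v1.
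22. K. Xie, J. Wu, and X. Xie, *The Thomson problem for eleven points*, arXiv:2612.10505, 2026.
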